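# A Short Convergence Proof for a Distributed Stochastic Newton Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Bullins, Patel, Shamir, Srebro and Woodworth for FEDSN, a distributed stochastic Newton method for quasi-self-concordant objectives. The algorithm and the assumptions are unchanged, and we only choose the free parameters. The proof rests on one observation: a regularized Newton step either makes substantial progress in function value or points towards the minimizer. A single potential function captures both kinds of progress, so no trust-region problem needs to be analyzed. The local SGD runs are handled by summing a geometric series. The resulting bound holds for any number $K$ of local steps, and it omits the term of the original bound that is exponential in $K$.

## 1 Introduction

Communication is often the scarce resource in parallel stochastic optimization. The intermittent communication model captures this with $M$ machines that communicate $R$ times and each take $K$ stochastic steps per round. Quadratic objectives are especially easy in this model, because one average of independent SGD runs already gains the full benefit of parallelism (Jain et al., 2018; Woodworth et al., 2020).

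Bullins et al. (2021) used this fact to design FEDERATED-STOCHASTIC-NEWTON (FEDSN), which computes regularized Newton steps by one-shot averaging. Their main theorem says that, with suitable parameters and $R\ge\tilde\Omega(1)$,

$$
\mathbb{E}F(x_T)-F^*\le HB^2\Big(e^{-R/\tilde O(\alpha B)}+e^{-K/O(1)}\Big)+\tilde O\left(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt K R}\right). \tag{1}
$$

The problem constants are defined in Section 2, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $K$, $R$ and $\alpha B$. The result appears informally as Theorem 4 of their submission. We use its formal statement, Theorem 1 of the arXiv version, which makes the logarithms in the exponent explicit.

### Our results

We prove (1), without the term $e^{-K/O(1)}$ and for every $K\ge1$. The proof tracks

$$
\Phi(x):=\Delta(x)\,w(x),\qquad \Delta(x):=F(x)-F^*,\qquad w(x):=\exp\left(\frac{\|x-x^*\|^2}{2B^2}\right). \tag{2}
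$$

To motivate this choice, move at unit speed in the direction $-\nabla F$. By convexity and the AM–GM inequality, $\log\Phi$ decreases at a rate of at least

$$
\frac{\|\nabla F\|}{\Delta}+\frac{\Delta}{B^2\|\nabla F\|}\ \ge\ \frac2B .
$$

We show that a similar inequality holds for any regularized Newton step of about the right length. Hence the length of the step is all we need to know about the algorithm's search for a regularization parameter.

### Comparison with previous analyses

The only earlier proof of (1) that we know of is the original one, and Table 1 compares the two. The algorithm, including the use of majority votes to make its search reliable, is due to Bullins et al. (2021).

**Table 1:** The two analyses of FEDSN.

| Component | Bullins et al. (2021) | This paper |
|---|---|---|
| Outer loop | Comparison with the exact trust-region solution | One inequality for $\Phi$ |
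| Search | Approximate trust-region optimality, with a multiplicative error and an additive error involving an unknown Lagrange multiplier | A bound on the length of the step |
| Local SGD | Two regimes of $K$, a two-phase stepsize schedule, nonuniform weights | A constant stepsize, a plain average, one identity |
| Least regularization $\bar\lambda$ | A maximum of seven terms | A sum of three terms, one for each polynomial term in (1) |

The original outer argument follows Karimireddy et al. (2018), whose rate is stated in terms of the diameter of the initial sublevel set. Here $B$ bounds only the initial distance to $x^*$, and the weight $w$ accounts for any later drift of the iterates. Doikov (2023) also avoids trust-region subproblems, using a different algorithm with exact derivatives.

For exact minimization over balls, both the function gap and the distance to $x^*$ decrease (Carmon et al., 2020; Gruntkowska et al., 2025). Richtárik and Li (2026) sharpen that analysis by keeping the gap in the decrease of the squared distance, which is the closest idea to (2) that we know. Additive combinations of gap and squared distance are classical (Güler, 1991). Lemma 1 below is standard (Bach, 2010), and Lemma 4 unrolls averaged SGD in the manner of Polyak and Juditsky (1992). We prove both.

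## 2 Preliminaries

We minimize a convex function $F:\mathbb{R}^d\to\mathbb{R}$, whose minimum value is $F^*$, under the assumptions of Bullins et al. (2021), with $H,B>0$.

**Assumption 1.**

(a) $F$ is $H$-smooth.

(b) $F$ has a minimizer $x^*$ with $\|x^*\|\le B$.

(c) An oracle returns $g(x;z)$ with $\mathbb{E}_zg(x;z)=\nabla F(x)$ and $\mathbb{E}_z\|g(x;z)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** *Assumption 1 holds, and:*

(a) $F$ is three times differentiable and $\alpha$-quasi-self-concordant, meaning that $|\nabla^3F(x)[v,u,u]|\le\alpha\|v\|\,\nabla^2F(x)[u,u]$ for all $x,u,v$.

(b) An oracle returns $h(x,v;z)$ with $\mathbb{E}_zh(x,v;z)=\nabla^2F(x)v$ and $\mathbb{E}_z\|h(x,v;z)-\nabla^2F(x)v\|^2\le\rho^2\|v\|^2$.

A local step queries each oracle once. The two queries may share a sample, and samples are independent across steps and machines. For a random vector $X$ we write $\|X\|_{L^2}:=(\mathbb{E}\|X\|^2)^{1/2}$.

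## 3 Main results

We first recall the method, writing $r$ for its radius parameter $r_0$. At a point $x$, put

$$
\xi:=e^{5\alpha r},\qquad A:=\xi\nabla^2F(x),\qquad b:=\nabla F(x),\qquad u_\lambda:=-(A+\lambda I)^{-1}b .
$$

> **Algorithm 1** (FEDSN). Start at $x_0=0$. For $t=0,\dots,T-1$, let $x_{t+1}$ be $x_t$ plus the output of Algorithm 2 at $x_t$. Return $x_T$.

> **Algorithm 2** (CONSTRAINED-QUADRATIC-SOLVER at $x$). Let $\Lambda=\{\bar\lambda(3/2)^{n}:0\le n<N\}$. While $\Lambda\ne\varnothing$, take a median element $\lambda$ of $\Lambda$, run Algorithm 3 with this $\lambda$ a total of $C$ times, and apply the first rule that fits.
>
> 1. If more than $C/2$ outputs have norm in $[\frac32r,\frac72r]$, *select* $\lambda$ and leave the loop.
> 2. If more than $C/2$ have norm at most $\frac52r$, delete all elements $\ge\lambda$ from $\Lambda$.
> 3. If more than $C/2$ have norm above $\frac52r$, delete all elements $\le\lambda$ from $\Lambda$.
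> 4. Otherwise, return $0$.
>
> If $\Lambda$ becomes empty, *select* $\bar\lambda$. Run Algorithm 3 once more with the selected value to obtain $\tilde u$, and return $\min\{1,5r/\|\tilde u\|\}\,\tilde u$.

> **Algorithm 3** (ONE-SHOT-SGD at $x$ with parameter $\lambda$). Each machine $m$ starts at $u^m_0=0$ and, for $k=0,\dots,K-1$, uses fresh samples to compute
> $$u^m_{k+1}=u^m_k-\eta\big(\xi h(x,u^m_k;z')+\lambda u^m_k+g(x;z)\big).$$
> Return $\tilde u=\frac1{MK}\sum_{m=1}^M\sum_{k=1}^Ku^m_k$, using one round of communication.

The stepsizes and averaging weights of Algorithm 3 are parameters of the method, and we have taken them constant. Given $M,K,T\ge1$, we set

$$
\begin{gathered}
L:=8\log(3KT),\qquad \delta:=\frac1{400L},\qquad \gamma:=\min\left\{\frac LT,\ \frac{1}{10^4L^2(1+\alpha B)}\right\},\qquad r:=\gamma B,\\
\bar\lambda:=\frac1\delta\left(\frac{2H}K+\frac{4\rho}{\sqrt K}+\frac{\sigma}{r\sqrt{MK}}\right),\qquad \eta:=\frac1{\lambda(1+\delta K)},\\
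N:=1+\Big\lceil3\log\frac K\gamma\Big\rceil,\qquad C:=\Big\lceil\log_2\frac{NKL}{\gamma^2}\Big\rceil .
\end{gathered} \tag{3}
$$

We abbreviate $\beta:=\bar\lambda r^2$ and $D:=6LB$. Note that $L\ge8$ and $\xi\le2$, so $0\preceq A\preceq2HI$. Every step has length at most $5r$, and $rT\le LB$. Therefore

$$
\|x_t-x^*\|\le B+5rt\le D-5r\qquad\text{for all }t<T. \tag{4}
$$

Quasi-self-concordance enters only through the following two inequalities.

**Lemma 1.** *For all $x$ and $v$, with $y:=x-x^*$,*

*(a)* $F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\frac12e^{\alpha\|v\|}\,v^\top\nabla^2F(x)v$,

*(b)* $y^\top\nabla^2F(x)y\le(1+\alpha\|y\|)\langle\nabla F(x),y\rangle$.

Next we say what it means for a step to have the right length.

**Definition 1.** *A value $\lambda\ge\bar\lambda$ is* admissible *at $x$ if $\|u_\lambda\|\le4r$ and either $\|u_\lambda\|\ge r$ or $\lambda=\bar\lambda$.*

Every admissible value gives progress, provided that its linear system is solved with a small residual. Lemmas 1 and 2 are proved in Appendix A.

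**Lemma 2.** *Let $\|x-x^*\|\le D-5r$, let $\lambda$ be admissible at $x$, and let $\tilde u$ be a random vector with*

$$
\|(A+\lambda I)\tilde u+b\|_{L^2}\le2\delta\lambda\big(\|u_\lambda\|+r\big). \tag{5}
$$

*Then $x':=x+\min\{1,5r/\|\tilde u\|\}\tilde u$ satisfies*

$$
\mathbb{E}\Delta(x')\le\Delta(x)+\beta,\qquad \mathbb{E}\Phi(x')\le\left(1-\frac\gamma4\right)\Phi(x)+\beta w(x).
$$

The two subroutines supply these hypotheses, as we show in Appendices B and C.

**Lemma 3.** *Let $\|x-x^*\|\le D$, and suppose that the output of Algorithm 3 satisfies (5) for all $\lambda\ge\bar\lambda$. Then Algorithm 2 selects an admissible value with probability at least $1-N2^{-C}$.*

**Lemma 4.** *For every $x$ and every $\lambda\ge\bar\lambda$, the output of Algorithm 3 satisfies (5).*

Combining the lemmas gives the main theorem, which is proved in Appendix D.

**Theorem 1.** *Let $F$ be convex and satisfy Assumption 2. For all $M,K,T\ge1$, Algorithm 1, using Algorithms 2 and 3 with the parameters (3), satisfies*

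$$
\mathbb{E}F(x_T)-F^*\le HB^2e^{-\gamma T/8}+1600L^2\left(\frac{\sigma B}{\sqrt{MK}}+\frac{2LHB^2}{KT}+\frac{4L\rho B^2}{\sqrt KT}\right). \tag{6}
$$

*In particular, for $R\ge\tilde\Omega(1)$ there is a choice of $T$ for which the method uses at most $R$ rounds of communication and*

$$
\mathbb{E}F(x_T)-F^*\le HB^2\exp\left(-\frac{R}{\tilde O(\alpha B)}\right)+\tilde O\left(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt KR}\right). \tag{7}
$$

The bound (7) implies (1). Our parameter values differ from those tabulated by Bullins et al. (2021), and we have not optimized the constants or the powers of the logarithms.

## 4 Future work

The statistical term $\sigma B/\sqrt{MK}$ does not improve with $R$, because the proof asks each Newton step to be accurate on its own. It would be interesting to know whether the potential (2) can be combined with averaging across iterations to reach $\sigma B/\sqrt{MKR}$.

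## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The function $\varphi(s):=v^\top\nabla^2F(x+sv)v$ satisfies $|\varphi'|\le a\varphi$ with $a:=\alpha\|v\|$. Hence $e^{-as}\varphi(0)\le\varphi(s)\le e^{as}\varphi(0)$ for $s\ge0$. The upper bound and Taylor's formula give (a). For (b), take $v=-y$ and use $\nabla F(x^*)=0$:

$$
\langle\nabla F(x),y\rangle=\int_0^1\varphi(s)\,ds\ge\varphi(0)\int_0^1e^{-as}\,ds\ge\frac{\varphi(0)}{1+a}.
$$

The last step follows from $e^{-a}\le1/(1+a)$. ∎

**Proof of Lemma 2.** Write $P:=A+\lambda I$, $u:=u_\lambda$, $\nu:=u^\top Pu$, $y:=x-x^*$, $\Delta:=\Delta(x)$ and $\Delta':=\Delta(x')$. Admissibility gives

$$
\|u\|\le4r\qquad\text{and}\qquad\lambda r^2\le\nu+\beta. \tag{8}
$$

*Step 1: the exact step.* We claim that

$$
\frac\nu8-\frac{\Delta\langle u,y\rangle}{B^2}\ \ge\ \frac{\gamma\Delta}2-\frac\beta8. \tag{9}
$$

If $\nu\ge200L\gamma\Delta$, this holds because $\langle u,y\rangle/B^2\le4rD/B^2=24L\gamma$.

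Otherwise, let $G:=\langle b,y\rangle$, so that $G\ge\Delta$ by convexity. Cauchy–Schwarz, Lemma 1(b) and the choice of $\gamma$ give

$$
(u^\top Ay)^2\le\nu\cdot y^\top Ay\le200L\gamma G\cdot12L(1+\alpha B)G\le G^2/4 .
$$

Since $\lambda u=-b-Au$, we obtain $\lambda\langle u,y\rangle=-G-u^\top Ay\le-\Delta/2$. By (8) and AM–GM,

$$
\frac{\nu+\beta}8-\frac{\Delta\langle u,y\rangle}{B^2}\ge\frac{\lambda r^2}8+\frac{\Delta^2}{2\lambda B^2}\ge\frac{r\Delta}{2B}=\frac{\gamma\Delta}2,
$$

which is (9).

*Step 2: the change in $\Delta$.* Let $q:=P\tilde u+b=P(\tilde u-u)$, $\theta:=\min\{1,5r/\|\tilde u\|\}$ and $v:=\theta\tilde u$. By (5) and (8),

$$
\|\tilde u-u\|_{L^2}\le\frac{\|q\|_{L^2}}\lambda\le10\delta r,\qquad \frac{\mathbb{E}\|q\|^2}\lambda\le100\delta^2\lambda r^2\le\frac{\nu+\beta}{16}.
$$

We have $\theta=1$ whenever $\|\tilde u-u\|\le r$, so Markov's inequality gives $\mathbb{E}\theta\ge1-100\delta^2\ge3/4$.

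The quadratic $Q(p):=\langle b,p\rangle+\frac12p^\top Pp$ is convex and vanishes at $0$. As $\|v\|\le5r$, Lemma 1(a) yields

$$
\Delta'-\Delta\le Q(v)\le\theta Q(\tilde u)=\frac\theta2\left(-\nu+q^\top P^{-1}q\right)\le-\frac{\theta\nu}2+\frac{\|q\|^2}{2\lambda}.
$$

Hence every random variable $\omega$ with values in $[\frac12,2]$ satisfies

$$
\mathbb{E}\big[\omega(\Delta'-\Delta)\big]\le-\frac{\nu\,\mathbb{E}\theta}4+\frac{\mathbb{E}\|q\|^2}\lambda\le-\frac\nu8+\frac\beta{16}. \tag{10}
$$

Taking $\omega=1$ proves the first assertion.

*Step 3: the change in $w$.* For any step $v$ of length at most $5r$,

$$
\psi:=\log\frac{w(x+v)}{w(x)}=\frac{\langle v,\,y+v/2\rangle}{B^2}\qquad\text{satisfies}\qquad|\psi|\le\frac{5rD}{B^2}=30L\gamma\le\frac12. \tag{11}
$$

Our $v$ is the projection of $\tilde u$ onto a ball containing $u$, so $\mathbb{E}\|v-u\|\le\mathbb{E}\|\tilde u-u\|\le10\delta r$. Using $e^\psi\le1+\psi+\psi^2$, and then $60L\delta=0.15$ and $L^2\gamma\le10^{-4}$, we get

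$$
\mathbb{E}e^\psi\le1+\frac{\langle u,y\rangle}{B^2}+60L\delta\gamma+\frac{25}2\gamma^2+900L^2\gamma^2\le1+\frac{\langle u,y\rangle}{B^2}+\frac\gamma4 .
$$

Now apply (10) with $\omega=e^\psi$, followed by (9):

$$
\begin{aligned}
\frac{\mathbb{E}\Phi(x')}{w(x)}&=\Delta\,\mathbb{E}e^\psi+\mathbb{E}\big[e^\psi(\Delta'-\Delta)\big]\\
&\le\left(1+\frac\gamma4\right)\Delta+\frac{\Delta\langle u,y\rangle}{B^2}-\frac\nu8+\frac\beta{16}\ \le\ \left(1-\frac\gamma4\right)\Delta+\beta. \qquad∎
\end{aligned}
$$

## B Proof of Lemma 3

Let $\ell(\lambda):=\|u_\lambda\|$. Call an output $\tilde u$ of Algorithm 3 *accurate* if $\|\tilde u-u_\lambda\|\le(\ell(\lambda)+r)/10$. By (5) and Markov's inequality, an output is inaccurate with probability at most $400\delta^2\le1/16$. Given the past, the chance that at least half of $C$ fresh outputs are inaccurate is thus at most $2^C16^{-C/2}=2^{-C}$. At most $N$ values are tested. So with probability at least $1-N2^{-C}$, the accurate outputs form a strict majority at every tested value, and we assume this from now on.

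If rule 1 applies, some accurate output has norm in $[\frac32r,\frac72r]$. Then $r\le\ell(\lambda)\le4r$, and $\lambda$ is admissible. If rule 1 does not apply, some accurate output has norm outside this interval.

- If that norm is below $\frac32r$, then $\ell(\lambda)<2r$. All accurate outputs have norm below $2.3r$, so rule 2 applies.
- If it is above $\frac72r$, then $\ell(\lambda)>3r$. All accurate outputs have norm above $2.6r$, so rule 3 applies.

It remains to consider the case in which $\Lambda$ becomes empty. The largest grid point is at least $\bar\lambda K/\gamma\ge800LH/\gamma$, and $\|b\|\le HD$. Thus $\ell<r$ there, and rule 3 is not applied at that point.

Suppose that rule 3 was applied somewhere, and let $\lambda$ be the largest such value. The next grid point $\frac32\lambda$ can only have been deleted by applying rule 2 at $\frac32\lambda$ itself. Diagonalizing $A$ shows that $\ell(\lambda)\le\frac32\ell(\frac32\lambda)$, which gives the contradiction

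$$
3r<\ell(\lambda)\le\tfrac32\ell(\tfrac32\lambda)<3r.
$$

So only rule 2 was applied, the last time at $\bar\lambda$. Hence $\ell(\bar\lambda)<2r$, and $\bar\lambda$ is admissible. ∎

## C Proof of Lemma 4

Write $P:=A+\lambda I$, $u:=u_\lambda$ and $W:=I-\eta P=\eta(\delta\lambda KI-A)$. Since $0\preceq A\preceq2HI\preceq\delta\lambda KI$,

$$
0\preceq W\preceq\eta\delta\lambda K\,I\preceq I. \tag{12}
$$

The update reads $u^m_{k+1}-u=W(u^m_k-u)-\eta\zeta^m_k$, where

$$
\zeta^m_k:=\big(g(x;z)-b\big)+\big(\xi h(x,u^m_k;z')-Au^m_k\big).
$$

By induction, all these vectors lie in $L^2$. The $\zeta^m_k$ are martingale differences on each machine, and the machines are independent. Cross terms therefore vanish in the second moments below. Unrolling the update gives

$$
u^m_k=(I-W^k)u-\eta\sum_{j=0}^{k-1}W^{k-1-j}\zeta^m_j. \tag{13}
$$

Let $s:=\max_{m,\,k<K}\|\zeta^m_k\|_{L^2}$. The variance bounds, the triangle inequality in $L^2$, (12) and (13) give

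$$
s\le\sigma+2\rho\max_{m,\,k<K}\|u^m_k\|_{L^2}\le\sigma+2\rho\|u\|+2\rho\eta\sqrt K\,s .
$$

Since $2\rho\eta\sqrt K\le2\rho/(\delta\lambda\sqrt K)\le1/2$, we conclude that $s\le2\sigma+4\rho\|u\|$.

Now average (13) over $m$ and over $k=1,\dots,K$, and sum the geometric series using $\eta P\sum_{i=0}^{n-1}W^i=I-W^n$:

$$
P\tilde u+b=P(\tilde u-u)=-\frac{W(I-W^K)u}{\eta K}-\frac1{MK}\sum_{m=1}^M\sum_{j=0}^{K-1}(I-W^{K-j})\zeta^m_j .
$$

By (12) and the definition of $\bar\lambda$,

$$
\|P\tilde u+b\|_{L^2}\le\delta\lambda\|u\|+\frac{2\sigma+4\rho\|u\|}{\sqrt{MK}}\le2\delta\lambda(\|u\|+r). \qquad∎
$$

## D Proof of Theorem 1

*One iteration.* Fix $t<T$, and let $\mathbb{E}_t$ denote expectation given the history up to $x_t$. The final run in Algorithm 2 uses fresh samples. So by (4) and Lemma 4, Lemma 2 applies conditionally on any search that selects an admissible value.

By Lemma 3, the other outcomes have probability at most $N2^{-C}\le\gamma^2/(KL)$. On these outcomes we still have $\Delta(x_{t+1})\le HD^2/2$ by smoothness, and $w(x_{t+1})\le2w(x_t)$ by (11). Since $HD^2\gamma^2/(KL)=36LHr^2/K\le\beta$, it follows that

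$$
\mathbb{E}_t\Delta(x_{t+1})\le\Delta(x_t)+2\beta,\qquad \mathbb{E}_t\Phi(x_{t+1})\le\left(1-\frac\gamma4\right)\Phi(x_t)+2\beta w(x_t). \tag{14}
$$

*All iterations.* Let $\tau$ be the first $t\le T$ with $\Delta(x_t)\le16\beta/\gamma$, and let $\tau=\infty$ if there is none. On $\{\tau>t\}$, the second inequality in (14) gives $\mathbb{E}_t\Phi(x_{t+1})\le(1-\gamma/8)\Phi(x_t)$. Thus $\mathbb{E}[\Phi(x_t)\mathbb{1}_{\tau>t}]$ shrinks by at least this factor in each iteration. Since $\Delta\le\Phi$ and $\Phi(x_0)\le\frac12e^{1/2}HB^2\le HB^2$,

$$
\mathbb{E}\big[\Delta(x_T)\mathbb{1}_{\tau>T}\big]\le HB^2e^{-\gamma T/8}.
$$

On each event $\{\tau=t\}$, apply the first inequality in (14) from time $t$ onwards. Summing over $t\le T$, and using $T\le L/\gamma$ and $L\ge8$, gives

$$
\mathbb{E}\big[\Delta(x_T)\mathbb{1}_{\tau\le T}\big]\le\frac{16\beta}\gamma+2T\beta\le\frac{4L\beta}\gamma=4L\bar\lambda rB .
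$$

Adding the two bounds, and substituting $\bar\lambda$ and $r\le LB/T$, proves (6).

*Counting rounds.* Let $\kappa:=\log(3KR(1+\alpha B))$. For every $T\le R$, the quantities $L$, $N$ and $C$ are $O(\kappa)$. An iteration uses at most $1+C(1+\log_2N)$ rounds, which is bounded by some $S=O(\kappa\log(2\kappa))$ that does not depend on $T$. Take $T:=\lfloor R/S\rfloor$. For $R\ge\tilde\Omega(1)$ we have $T\ge R/(2S)\ge2\cdot10^4L^3$.

If $\gamma=L/T$, the first term of (6) equals $HB^2/(3KT)$. Otherwise $T<10^4L^3(1+\alpha B)$, which forces $\alpha B>1$, and so

$$
\frac{\gamma T}8\ge\frac{R}{32\cdot10^4L^2S\,\alpha B}=\frac{R}{\tilde O(\alpha B)}.
$$

In both cases (6) gives (7). ∎
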